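# Learning in Society: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lone decision maker facing a multi-armed bandit may abandon the best arm forever. Camargo showed that this changes when a continuum of players face the same bandit and each observes one random player's action per period: the population always comes to agree on one arm, and that arm is the best one if priors are heterogeneous enough. We give a short, self-contained proof of both results. Each follows by applying one lemma to one event. The lemma says that an action chosen infinitely often is optimal in hindsight. The proof needs no ordering of the states of the world and no likelihood ratios, and it allows the arms to be correlated.

*JEL Classification:* C73, D82, D83.

*Key words:* Multi-Armed Bandit, Social Conformity, Rothschild Effect.

## 1 Introduction

Information about an alternative is costly when the only way to get it is to try the alternative. An optimal experimenter may therefore stop too early and keep an inferior option for good (Rothschild, 1974). Camargo (2009, 2014) asks whether this failure persists in a large society whose members see each other's choices, but not each other's outcomes.

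His answer has two parts. The first is social conformity: in every equilibrium and every state of the world, the fraction of players choosing some one action tends to one. The second is complete social learning: under a heterogeneity condition on priors, this action is the best one. We prove both statements, for any number of actions and under weaker assumptions.

The tool is the following fact. Take any event in a player's infinite history on which she chooses an action infinitely often. Conditional on that event, the action maximizes her expected reward. For conformity, we suppose that two actions can persist together, and consider the event that a player sees both persist while earning the lowest reward compatible with this. For complete social learning, we consider the event that a player chooses the consensus action infinitely often. This event is certain in the true state, so conditioning on it cannot lower the probability of that state.

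The closest earlier work is Camargo's own proof, which adapts an induction of Aoyagi (1998). The idea that disagreement unravels from the lowest rewards upward is theirs, and our argument is a minimal-counterexample form of it. The idea of using a player whose prior favors the true state comes from Bala and Goyal (1998) and Camargo. Our lemma is an averaged form of a result of Rosenberg, Solan, and Vieille (2009, 2010), and we include their telescoping argument in full. Reasoning directly about limit actions is familiar from the common-prior literature; see Gale and Kariv (2003) and Mossel et al. (2020). What we add is the choice of the two events, which makes the rest of the original machinery unnecessary.

Comparisons below refer to the March 2009 version of Camargo's paper. We have seen only the abstract of the 2014 journal version, and we know of no other proof.

Section 2 gives an example. Sections 3 and 4 set up the model. Section 5 proves the lemma, Section 6 conformity, and Section 7 complete social learning. Section 8 compares the proof with the original, and Section 9 concludes.

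## 2 Example

Here is the idea, informally, in Camargo's two-action example. Action $a$ succeeds with probability $0.1$ or $0.5$, and action $b$ with probability $0.3$ or $0.7$. Suppose that both actions stay in use in exactly the states $(0.5,0.3)$ and $(0.5,0.7)$.

The lowest number on this list is $0.3$. In the state $(0.5,0.3)$, some player keeps choosing $b$. She sees a success rate of $0.3$, and she sees that both actions stay in use. The second fact tells her that the state is on the list. The first tells her that nothing on the list pays less than her own action. So she should switch to $a$.

The same reasoning rules out any other non-empty list of states, since every such list has a lowest number.

## 3 The Model

Players are indexed by $i\in[0,1]$, with Lebesgue measure, and have discount factor $\delta\in[0,1)$. There are finite sets $A$ of actions, $Y$ of outcomes, and $\Theta$ of states of the world. The state $\theta$ is fixed, unknown, and common to all players. Player $i$ has a prior $\pi_1^i\in\Delta(\Theta)$, which is measurable in $i$ and has full support for almost every $i$.

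In period $t\ge1$ a player chooses an action $a_t$, sees an outcome $y_t$ drawn from $g(\cdot\,|\,a_t,\theta)$, and receives $u(a_t,y_t)$. She then sees the current action $z_t$ of an anonymous, randomly drawn player. For an action $a$ and a belief $\pi\in\Delta(\Theta)$, let

$$
r(a,\theta)=\sum_{y}u(a,y)\,g(y|a,\theta),\qquad v(a,\pi)=\sum_\theta r(a,\theta)\,\pi(\theta),\qquad v_*(\pi)=\max_a v(a,\pi).
$$

Action $a$ is *myopically optimal* for $\pi$ if $v(a,\pi)=v_*(\pi)$.

**Assumption A1.** *In each state, distinct actions have distinct expected rewards.*

Camargo also assumes that $\Theta$ is a product of sets of arm types, that priors are independent across arms, and that two further conditions (his A2 and A3) hold. We use none of these, so his model is a special case.

## 4 Strategy Profiles and Equilibria

A period-$t$ history is a list $h^t=(a_s,y_s,z_s)_{s<t}$. A strategy assigns a mixed action to each history. A strategy profile assigns a strategy to each player, measurably in $i$.

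A profile determines the law $P^i_\theta$ of player $i$'s infinite history in state $\theta$, and the mass

$$
m_t(a,\theta)=\int_0^1 P^i_\theta(a_t=a)\,di
$$

of players who choose $a$ in period $t$. The two are defined together by recursion on $t$. Given $h^t$, the action $a_t$ is drawn according to the player's strategy. Then $y_t$ and $z_t$ are drawn independently from $g(\cdot\,|\,a_t,\theta)$ and $m_t(\cdot,\theta)$. In particular, $z_1,z_2,\dots$ are independent under $P^i_\theta$.

A strategy is *optimal* for a player if it maximizes the expectation of $\sum_t\delta^{t-1}u(a_t,y_t)$ under her prior, taking $\{m_t\}$ as given. For $\delta=0$ this criterion would restrict only the first period. In that case, as in Camargo's characterization of optimal strategies, optimality means myopic optimality after every history of positive probability.

**Definition.** *An equilibrium is a profile in which almost every player's strategy is optimal.*

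Let $I_a$ be the set of infinite histories in which the player chooses $a$ infinitely often. Fatou's lemma for events, applied to the probability measure $\int P^i_\theta\,di$, gives

$$
\int_0^1 P^i_\theta(I_a)\,di\;\ge\;\limsup_{t\to\infty} m_t(a,\theta). \tag{1}
$$

We also use two textbook theorems (see Williams, 1991).

* *The strong law of large numbers.* If $X_1,X_2,\dots$ are independent and uniformly bounded, then $\frac1n\sum_{k\le n}(X_k-\mathbb E X_k)\to0$ almost surely.
* *Lévy's upward theorem.* If $X$ is bounded and the increasing $\sigma$-fields $\mathcal F_t$ generate $\mathcal F_\infty$, then $\mathbb E[X|\mathcal F_t]\to\mathbb E[X|\mathcal F_\infty]$ almost surely.

## 5 The Individual Learning Problem

Fix a player and drop the index $i$. Let $P$ be the joint law of the state and her infinite history under her prior, and let $\mathbb E$ be the corresponding expectation. For a measurable set $B$ of infinite histories with $P(B)>0$, define the belief

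$$
\pi_B(\theta)=P(\theta\,|\,B)=\frac{\pi_1(\theta)P_\theta(B)}{P(B)}.
$$

**Lemma 1.** *Suppose the player's strategy is optimal. If $B\subseteq I_a$ and $P(B)>0$, then $a$ is myopically optimal for $\pi_B$.*

**Proof.** Let $\pi_t$ be her posterior given $h^t$. Her expected payoff in period $t$ is $x_t=\mathbb E[v(a_t,\pi_t)]$. Put $U_t=(1-\delta)\sum_{s\ge t}\delta^{s-t}x_s$.

She could follow her strategy before period $t$, and from then on repeat one action that is myopically optimal for $\pi_t$. This would give her the expected payoff $\mathbb E[v_*(\pi_t)]$ in every period from $t$ on. Optimality therefore implies $\mathbb E[v_*(\pi_t)]\le U_t$. Since $U_t=(1-\delta)x_t+\delta U_{t+1}$,

$$
\mathbb E\big[v_*(\pi_t)-v(a_t,\pi_t)\big]\;\le\;U_t-x_t\;=\;\frac{\delta}{1-\delta}\,(U_{t+1}-U_t).
$$

The right side telescopes, and $U_t$ is bounded. So the non-negative terms $v_*(\pi_t)-v(a_t,\pi_t)$ have a sum with finite expectation, and they tend to zero almost surely.

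By Lévy's theorem, $\pi_t$ converges almost surely to $\pi_\infty$, the posterior given the infinite history. Passing to the limit along the periods with $a_t=a$ shows that $v(a,\pi_\infty)\ge v(b,\pi_\infty)$ for every action $b$, almost surely on $I_a$. Now average over $B$. As $v$ is linear in the belief and $\mathbb E[\pi_\infty\,|\,B]=\pi_B$, we get $v(a,\pi_B)\ge v(b,\pi_B)$. ∎

## 6 Social Conformity

**Theorem 1** (Camargo). *In every equilibrium and for every state $\theta$, there is an action $a$ with $m_t(a,\theta)\to1$.*

**Proof.** Say that $a$ *survives* in $\theta$ if $m_t(a,\theta)$ does not tend to zero. Since $A$ is finite and the masses sum to one, it suffices to show that no two actions survive in the same state.

Suppose instead that, for some $a\neq b$, the set $D$ of states in which both survive is non-empty. Take the smallest of the numbers $r(a,\theta)$ and $r(b,\theta)$ with $\theta\in D$. Exchanging $a$ and $b$ if necessary, it equals $r(a,\theta^*)$ for some $\theta^*\in D$. By minimality and A1,

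$$
\theta\in D\ \text{ and }\ r(a,\theta)=r(a,\theta^*)\quad\Longrightarrow\quad r(b,\theta)>r(a,\theta). \tag{2}
$$

Since $a$ survives in $\theta^*$, (1) provides a player with an optimal strategy, a full support prior, and $P_{\theta^*}(I_a)>0$.

We now define an event that certifies the left side of (2) to this player. For each $c\in\{a,b\}$, fix an infinite set $T_c$ of periods on which $m_t(c,\theta^*)$ is bounded away from zero. Let $f_n(c)$ be the fraction of the first $n$ periods of $T_c$ in which $z_t=c$. On $I_a$, let $\bar u_n$ be the average payoff from her first $n$ uses of $a$. Set

$$
B=I_a\cap\{\bar u_n\to r(a,\theta^*)\}\cap\{f_n(a)\not\to0\}\cap\{f_n(b)\not\to0\}.
$$

In any state $\theta$, the strong law gives the following, $P_\theta$-almost surely.

(i) On $I_a$, $\bar u_n\to r(a,\theta)$. Indeed, the law of the history is unchanged if the outcomes of $a$ are drawn in advance as an i.i.d. sequence and the $n$th use of $a$ reveals the $n$th term.

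(ii) For $c\in\{a,b\}$, the difference between $f_n(c)$ and the average of $m_t(c,\theta)$ over the first $n$ periods of $T_c$ tends to zero.

Taking $\theta=\theta^*$ shows that $P_{\theta^*}(B)=P_{\theta^*}(I_a)>0$, so $P(B)>0$. Moreover, in any state $\theta$ with $P_\theta(B)>0$, (i) gives $r(a,\theta)=r(a,\theta^*)$ and (ii) gives $\theta\in D$. By (2), $b$ is then strictly better than $a$ in every state in the support of $\pi_B$. This contradicts Lemma 1. ∎

## 7 Complete Social Learning

Let $a(\theta)$ be the action with the highest expected reward in state $\theta$; it is unique by A1. Social learning is *complete* if $m_t(a(\theta),\theta)\to1$ for every $\theta$. Camargo's threshold is

$$
\underline d_\theta=\inf\{d\in[0,1]:\ a(\theta)\text{ is myopically optimal for every }\pi\text{ with }\pi(\theta)\ge d\},
$$

and his heterogeneity condition is the following.

**(H)** *For each $\theta$, the set of players $i$ with $\pi_1^i(\theta)>\underline d_\theta$ has positive measure.*

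If $\pi(\theta)>\underline d_\theta$, then $a(\theta)$ is the *only* myopically optimal action for $\pi$. To see this, write $\pi=\varepsilon e_\theta+(1-\varepsilon)\pi'$, where $e_\theta$ is the point mass at $\theta$ and $\varepsilon>0$ is so small that $\pi'(\theta)>\underline d_\theta$. Then $a(\theta)$ is weakly best for $\pi'$ and strictly best for $e_\theta$.

**Theorem 2** (Camargo). *Under* (H), *every equilibrium has complete social learning.*

**Proof.** Fix $\theta$. By Theorem 1, $m_t(b,\theta)\to1$ for some action $b$. By (1), $P^i_\theta(I_b)=1$ for almost every player $i$. By (H), one of these players has an optimal strategy and a prior with $\pi_1(\theta)>\underline d_\theta$. For her, the event $B=I_b$ has positive probability and

$$
\pi_B(\theta)=\frac{\pi_1(\theta)}{P(B)}\ge\pi_1(\theta)>\underline d_\theta .
$$

By Lemma 1, $b$ is myopically optimal for $\pi_B$. Hence $b=a(\theta)$. ∎

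## 8 Discussion

Camargo's proof of Theorem 1 rests on five lemmas, his Lemmas 2 to 6. They state that posteriors about an arm used infinitely often are consistent, that limit actions are myopically optimal, that each player settles on one arm, that dominated arms are dropped, and that the masses $m_t$ converge. The first two are taken from other papers. The proof then builds a recursive classification of the states, runs an induction over it, and justifies the inductive step with a log-likelihood computation. His proof of Theorem 2 adds likelihood-ratio supermartingales and Egoroff's theorem.

Of these ingredients we keep only the myopic optimality of limit actions, which is proved in Lemma 1. Three changes remove the others.

1. Fixing a pair of actions and minimizing a reward replaces the classification of states and the induction. The number of actions then plays no role.
2. Conditioning on a single event replaces the analysis of where posteriors converge. Theorem 1 needs only the support of $\pi_B$, and Theorem 2 needs one use of Bayes' rule.
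3. Counting observations along $T_a$ and $T_b$ removes the need to know beforehand that $m_t$ converges, or that players settle on one arm.

That players do settle on one arm also follows from Lemma 1, as in Rosenberg, Solan, and Vieille (2010). For a player with an optimal strategy, let $B$ be the part of $I_a\cap I_b$ on which the limiting average payoff of $a$ is below that of $b$. By the strong law, $P_\theta(B)>0$ requires $r(a,\theta)<r(b,\theta)$, so Lemma 1 forces $P(B)=0$. By symmetry and A1, $P(I_a\cap I_b)=0$ for $a\ne b$. Together with Theorem 1 and (1), this shows that in each state almost every player, with probability one, chooses the consensus action in all but finitely many periods.

## 9 Conclusion

Both of Camargo's results follow from the optimality in hindsight of actions chosen infinitely often. Disagreement cannot last, because a player earning the lowest reward compatible with it would see that the other action is better. Under (H) the consensus cannot be wrong, because an event that is certain in the true state is no evidence against that state.
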